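\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Lifetime Cost of State Masking While Timely Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting transmitter with an infinite battery can send messages and timely updates while leaking its energy arrivals at zero rate. We ask how much it leaks in total. We consider the noiseless binary channel with i.i.d.\ Bernoulli arrivals, at points of the rate-age boundary where energy is binding. By every time $n$, the transmitter must deliver its share of message information, measured by mutual information, with expected cumulative excess age within a budget $g_n$. Let $\sigma^2$ be the arrival variance and $\kappa$ the age saved by one energy unit. For $g_n=\kappa\sigma\sqrt n\,\phi_n$ with $\phi_n$ nondecreasing and above a constant, the least total leakage is of order $\sum_{t\le n}\phi_te^{-\phi_t^2/2}/t$, up to an additive constant. Thus, it can stay bounded forever exactly when the budget passes the Kolmogorov--Erd\H{o}s test of the law of the iterated logarithm. For nondecreasing budgets with $n^{1/3}\log n\ll g_n\ll\sqrt n$, the least leakage is asymptotically $\frac{8}{27}|z_1|^3\kappa^2\sigma^2\sum_{t\le n}g_t^{-2}$, where $z_1$ is the first zero of the Airy function. The exception is minimum age with an integer mean interarrival time, where such budgets are infeasible.
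\end{abstract}

\section{Introduction}

A sensor that runs on harvested energy discloses something about its surroundings with each status update, since each update proves that one more energy unit has arrived. The sensor can weaken this evidence by keeping a reserve in its battery. However, every unit in the reserve is an update that was not sent, and this raises the age of information (AoI) at the receiver.

Ozel, Yener and Ulukus \cite{source} formulated the trade-off among message rate, AoI and energy state leakage for the noiseless binary energy harvesting channel. With an infinite battery, they found that masking is free: save-and-transmit gives zero leakage at every feasible rate and age. This conclusion concerns quantities that are divided by the time $n$. It does not say whether an observer eventually learns one bit or an unbounded number of bits, nor how much freshness is given up along the way.

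In this paper, we remove the normalization. We ask how small the total leakage $L_n$ can be if the cumulative excess age must respect a budget $g_n$ at every $n$, as is appropriate for a sensor that does not know its lifetime. We work at the boundary points of the rate-age region specified in Section~\ref{sec:model}. The answer depends on the point only through $\kappa$, the age saved by one energy unit. With $\sigma^2$ denoting the variance of an arrival, Theorems~\ref{thm:large} and \ref{thm:small} give, for example, the following.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
Excess age budget $g_n$ & Least total leakage $L_n$\\
\hline
$\kappa\sigma\sqrt{n(2\log\log n+\beta\log\log\log n)}$, $\ \beta>3$ & below any $\epsilon>0$, forever\\
the same with $\beta\le3$ & unbounded\\
$r\kappa\sigma\sqrt{2n\log\log n}$, $\ 0<r<1$ & $\Theta\big((\log n)^{1-r^2}\sqrt{\log\log n}\big)$\\
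$r\sqrt n$, $\ r>0$ & $\Theta(\log n)$\\
$rn^{\beta}$, $\ r>0$, $\ \frac13<\beta<\frac12$ & $\sim 3.787\ldots\,\frac{\kappa^2\sigma^2}{r^2(1-2\beta)}\,n^{1-2\beta}$\\
\hline
\end{tabular}
\end{center}
The last two rows exclude minimum age with an integer mean interarrival time. At the other minimum-age points that we consider, the last row holds for all $0<\beta<\frac12$.

State masking was introduced in \cite{merhav} and brought to the binary energy harvesting channel in \cite{itw}. Age minimization with an infinite battery was studied in \cite{wu}, and the age-rate trade-off in \cite{baknina}. Save-and-transmit is due to \cite{ozel}; its saving period for a known blocklength, without masking, is analyzed in \cite{fong}. Leakage rates have also been studied for smart meters with renewable energy \cite{giaconi} and, under maximal leakage, for update servers \cite{nitya}. To our knowledge, the best available guarantee for the present problem is $L_n=o(n)$ with excess age $o(n)$ \cite{source}, and no converse at a finer scale has been given.

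The closest work in technique is that of Li, Khisti and Mahajan \cite{lkm}, who found the least leakage rate of a smart meter with a finite battery and i.i.d.\ demand. We use their chain rule converse and, for small budgets, their invariant policy. Fisher information appears in battery privacy in \cite{farokhi}, and its minimization on the half-line by a squared Airy function is known \cite{kostal}. Our scheduler uses two-speed drift control, as in \cite{srivastava,wu}. These tools do not settle the case of large budgets, where the bound obtained from \cite{lkm} is vacuous. There, our converse uses a Hardy inequality for the binomial law, in the spirit of \cite{miclo}. Our scheme detects shortages on all time scales and hides its reactions among random decoys.

\section{System Model}\label{sec:model}

Energy arrivals $E_t$ are i.i.d.\ Bernoulli with mean $q\in(0,1)$ and variance $\sigma^2=q(1-q)$. The receiver observes the input $X_t\in\{0,1\}$ without noise. A ``1'' is an update and uses one energy unit. The input $X_t$ is a function of $E^t$, a message $M$ and private randomness; the last two are jointly independent of the arrivals. The battery is infinite and initially empty. With $S_t=\sum_{i\le t}E_i$ and $N_t=\sum_{i\le t}X_i$, we require
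\begin{align}
B_t=S_t-N_t\ge0 .
\end{align}
The age is $A(t)=t-u(t)$, where $u(t)$ is the latest update slot not after $t$, or $0$ if there is none. Logarithms are natural, and $H_b$ is the binary entropy function.

The long-run rate-age region is given in \cite[Theorem~1]{source} in terms of the law of the interval $V$ between updates. We consider the following \emph{operating points} $(R,\bar A)$, at which $\EE[V]=1/q$. Each comes with a constant $\kappa>0$. Let $k=\lfloor1/q\rfloor$ and $R_0=qH_b(1/q-k)$.

\emph{Flat points:} Here $R=0$ or $0<R<R_0$, and
\begin{align}
\kappa=\tfrac12k(k+1),\qquad \bar A=k-\kappa q .
\end{align}
This $\bar A$ is the minimum average age of \cite{source}, with the offset $-\frac12$ retained. If $1/q$ is an integer, then $R=0$, and we call the point the \emph{corner}.

\emph{Curved points:} For $\mu>0$, choose $\alpha$ and $\kappa$ so that
\begin{align}\label{eq:gibbs}
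p^*(v)=\exp\left\{-\mu\left[\tbinom v2-\alpha v+\kappa\right]\right\},\qquad v=1,2,\ldots,
\end{align}
is a PMF with mean $1/q$. We require $\kappa>0$, and set $R=qH(p^*)$ and $\bar A=q\,\EE_{p^*}\binom V2$. Then
\begin{align}\label{eq:RA}
R=\mu(\bar A-\alpha+\kappa q).
\end{align}

For $q\le\frac12$, these points cover every rate below the capacity $H_b(q)$, except $R=R_0$ when $R_0>0$. Indeed, $p^*$ maximizes $H(V)-\mu\EE\binom V2$ for its mean, so it moves continuously from the geometric law to the law on $\{k,k+1\}$ as $\mu$ grows. Moreover, $\kappa\le0$ would give $p^*(v+1)/p^*(v)<p^*(1)$ for all $v$, hence $p^*(1)>\frac12$, and then $1/q<2$ because $p^*$ has an increasing hazard rate.

The \emph{excess age} and the \emph{total leakage} are
\begin{align}
\Gamma_n=\sum_{t=1}^n\EE[A(t)]-n\bar A,\qquad L_n=I(E^n;X^n).
\end{align}
The masking measure of \cite{source} is $L_n/n$. A policy, which includes the choice of the law of $M$, \emph{meets the budget} $g$ if
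\begin{align}\label{eq:meet}
I(M;X^n)\ge nR-O(1),\qquad \Gamma_n\le g_n+O(1).
\end{align}
One policy must serve for all $n$. Constants in $O(\cdot)$ may depend on everything except the time index. The positive constants $c,C$ depend only on $q$ and the operating point, and may change from line to line. Finally, we set
\begin{align}
w_n=\begin{cases}\log(n+2),&\text{at flat points},\\ (n+1)^{1/3}\log(n+2),&\text{at curved points}.\end{cases}
\end{align}

\section{Excess Age and Stored Energy}\label{sec:reduce}

\subsection{Lower Bounds}

We first show that each stored energy unit costs $\kappa$ units of age.

\begin{Lemma}\label{lem:age}
If $I(M;X^n)\ge nR-O(1)$, then $\kappa\EE[B_n]\le\Gamma_n+O(1)$. At a curved point, moreover, $\kappa\EE[B_n]+L_n/\mu\le\Gamma_n+O(1)$.
\end{Lemma}

\begin{Proof}
The updates split the slots $0,\ldots,n$ into $N_n+1$ intervals. Their lengths $V_i$ satisfy $\sum_iV_i=n+1$ and $\sum_i\binom{V_i}2=\sum_{t\le n}A(t)$. At a flat point, the identity $\binom v2=kv-\kappa+\frac12(v-k)(v-k-1)$ gives
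\begin{align}\label{eq:flat}
\Gamma_n=\kappa\EE[B_n]+k-\kappa+\tfrac12\EE\sum_i(V_i-k)(V_i-k-1),
\end{align}
and the last sum is nonnegative.

At a curved point, the weights $\prod_ip^*(V_i)$ sum to at most one over all $x^n$. By (\ref{eq:gibbs}) and (\ref{eq:RA}),
\begin{align*}
H(X^n)\le-\EE\sum_i\log p^*(V_i)=nR+\mu\big(\Gamma_n-\kappa\EE[B_n]+\kappa-\alpha\big).
\end{align*}
Since $M$ and $E^n$ are independent, $I(M;X^n)+L_n\le H(X^n)$.
\end{Proof}

As in \cite{lkm}, the chain rule gives $L_n\ge\sum_{t\le n}I(S_t;X_t|X^{t-1})$. We regroup this sum in two ways:
\begin{align}
L_n&\ge\sum_{t=1}^{n-1}d_t,\qquad d_t=I(S_t;X^t)-I(S_{t+1};X^t)\ge0,\label{eq:diss}\\
L_n&\ge\sum_{t=0}^{n-1}I(E_{t+1};B_t+E_{t+1})-\log(n+1).\label{eq:lkm}
\end{align}
For (\ref{eq:diss}), write the $t$th term as $I(S_t;X^t)-I(S_t;X^{t-1})$, regroup, and drop $I(S_n;X^n)$. This is the balance between supplied and dissipated information known from filtering \cite{mitter}. For (\ref{eq:lkm}), write the $t$th term as $H(B_{t-1}+E_t|X^{t-1})-H(B_t|X^t)$. Then use $H(B_n)\le\log(n+1)$ and
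\begin{align*}
H(B_t+E_{t+1}|X^t)-H(B_t|X^t)=I(E_{t+1};B_t+E_{t+1},X^t),
\end{align*}
which holds because $E_{t+1}$ is independent of $(B_t,X^t)$.

\subsection{Updating from a Credit Process}

For achievability, we separate masking from scheduling. A \emph{credit process} is an integrable real process with $Y_0=0$ and $Y_t\le S_t$, where $Y_t$ is a function of $E^t$ and of private randomness independent of $M$. Its \emph{deficit} is $D_t=qt-Y_t$. The scheduler plans its updates from $Y$, without looking at the arrivals.

\begin{Lemma}\label{lem:sched}
Let $\zeta_n=0$ at the corner and $\zeta_n=c_1\log(n+2)/w_n$ at other operating points, for a sufficiently small constant $c_1>0$. For every credit process and every $\epsilon>0$, there is a policy with $I(M;X^n)\ge nR-O(1)$ and
\begin{align}
L_n&\le I(E^n;Y^n)+\epsilon,\label{eq:schedL}\\
\Gamma_n&\le\kappa\,\EE\max_{0\le s\le n}\big[D_s-\zeta_n(n-s)\big]+O(w_n).\label{eq:schedA}
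\end{align}
\end{Lemma}

\begin{Proof}
\emph{Frames.} We plan the intervals in frames, each of which is fast or slow. Frame $j$ begins with a header interval whose length identifies the mode. It continues with $J_j$ i.i.d.\ payload intervals, with mean $1/q-\eta_j$ in the fast mode and $1/q+\eta_j$ in the slow mode. Both payload laws will satisfy
\begin{align}
H(V)&\ge R\,\EE[V]+R(k+1)/J_j,\label{eq:pay1}\\
\EE\tbinom V2&\le(\bar A+\kappa q)\EE[V]-\kappa+e_j.\label{eq:pay2}
\end{align}

At a flat point other than the corner, the fast and slow headers have lengths $k$ and $k+1$, and the payload laws are supported on $\{k,k+1\}$. Then (\ref{eq:pay2}) holds with $e_j=0$, also for the headers. Since $R<R_0$, (\ref{eq:pay1}) holds for a small constant $\eta_j$ and a large constant $J_j$. At the corner, we take $J_j=\eta_j=1$ and let all slow intervals have length $k+1$. As an exception, all fast intervals there have length $k=1/q$.

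At a curved point, the headers have lengths $1$ and $k+1$, and we take $\eta_j=1/(j+j_0)$ and $J_j=\eta_j^{-2}$ with $j_0$ a large integer. The functions $1$, $v$ and $\log p^*(v)$ are linearly independent on $\{1,2,3\}$. By the inverse function theorem, changing these three masses of $p^*$ by at most $C\eta_j$ gives a PMF $p$ with the required mean and with equality in (\ref{eq:pay1}). Its divergence from $p^*$ is at most $C\eta_j^2$. Hence
\begin{align*}
\mu\,\EE_p\left[\tbinom V2-\alpha V+\kappa\right]=H(p)+D(p\|p^*)\le R\,\EE_p[V]+C\eta_j^2 .
\end{align*}
By (\ref{eq:RA}), this is (\ref{eq:pay2}) with $e_j=C/J_j$. In all cases, every interval law satisfies $p(v)\le Ce^{-cv^2}$.

The message $M$ consists of independent payloads, one for each frame and mode. Let $V_i$ be the planned intervals, $T_i=V_1+\cdots+V_i$, and $\tilde N_t=\max\{i:T_i\le t\}$. A frame that starts at time $s=T_i$ is fast if and only if
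\begin{align}\label{eq:rule}
i\le Y_s-C_2w_s,
\end{align}
where $C_2$ is chosen below. In particular, the first frame is slow.

\emph{Tracking.} Let $\bar v_l$ be the mean of the law used for $V_l$. Given the processes $E$ and $Y$, the variables $V_l-\bar v_l$ are uniformly sub-Gaussian martingale differences. Thus, for $t\ge2$, outside an event of probability $Ct^{-5}$,
\begin{align*}
\Big|\sum_{i<l\le i'}(V_l-\bar v_l)\Big|&\le C\sqrt{(i'-i)\log t},&&0\le i<i'\le t+1,\\
S_t-S_s&\ge q(t-s)-C\sqrt{(t-s)\log t},&&0\le s\le t.
\end{align*}
Assume these bounds, and put $\eta=c(\log t)/w_t$. Every frame begun by time $t$ has $\eta_j\ge\eta$, and the sum of $|\bar v_l-1/q|$ over such a frame is at most $Cw_t$. Also, for any $\theta>0$, we have $\sqrt{x\log t}\le\theta\eta x+Cw_t/\theta$. Hence, if the intervals $i+1,\ldots,i'$ lie in frames begun by time $t$, and $i'\le t+1$, then
\begin{align}
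i'-i&\le(q-2c\eta)(T_{i'}-T_i)+Cw_t&&\text{if at most one of these frames is fast},\label{eq:slow}\\
i'-i&\ge(q+\zeta_t)(T_{i'}-T_i)-Cw_t&&\text{if at most one of these frames is slow}.\label{eq:fast}
\end{align}
At the corner, (\ref{eq:fast}) holds deterministically. None of these constants depends on $C_2$.

Suppose that $T_{i'}=t$. Let $s=T_i$ be the start of the last fast frame begun before $t$, with $s=i=0$ if there is none. By (\ref{eq:slow}),
\begin{align*}
S_t-i'\ge S_s-i+c\eta(t-s)-Cw_t .
\end{align*}
If $s\ge t/2$, the right side is nonnegative by (\ref{eq:rule}) and $Y_s\le S_s$, once $C_2$ is large. If $s<t/2$, it is nonnegative for large $t$, because $S_s\ge i$ and $\eta t/w_t\to\infty$. Therefore
\begin{align}\label{eq:safe}
\PP[\text{an update is planned at }t\text{ and }\tilde N_t>S_t]\le Ct^{-5}.
\end{align}

Next, take $t=n$ and $i'=\tau:=\tilde N_n+1$, and let $s=T_i$ be the start of the last slow frame begun by time $n$. Since (\ref{eq:rule}) fails at $s$, (\ref{eq:fast}) gives $\tilde N_n\ge Y_s+(q+\zeta_n)(n-s)-Cw_n$. The exceptional event contributes $O(1)$ to expectations, so
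\begin{align}\label{eq:lag}
qn-\EE[\tilde N_n]\le\EE\max_{0\le s\le n}[D_s-\zeta_n(n-s)]+O(w_n).
\end{align}

\emph{Rate and age of the plan.} The index $\tau$ is a bounded stopping time. If $V_\tau=v$, this interval starts in one of $v$ slots, so $\PP[V_\tau=v]\le Cve^{-cv^2}$. Hence $H(V_\tau)\le C$ and $n\le\EE[T_\tau]\le n+C$.

Because of the headers, each payload interval is a function of $M$ and the earlier intervals. Given the earlier intervals alone, it has its prescribed law. The chain rule and (\ref{eq:pay1}) then give
\begin{align*}
I(M;V_1,\ldots,V_\tau)\ge R\,\EE\sum_{l\le\tau}\bar v_l-R(k+1)=R\,\EE[T_\tau]-R(k+1),
\end{align*}
since the last term of (\ref{eq:pay1}) pays for the header of every completed frame. Removing $V_\tau$ costs at most $H(V_\tau)$. So the plan up to time $n$ carries $nR-O(1)$ nats about $M$.

The planned age up to time $n$ sums to at most $\sum_{l\le\tau}\binom{V_l}2$. At a curved point, the header and the errors $e_j$ in (\ref{eq:pay2}) cost at most $C$ per frame, and $O(n^{1/3})$ frames are involved. At a flat point, they cost nothing. The expected sum is therefore at most
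\begin{align*}
(\bar A+\kappa q)\EE[T_\tau]-\kappa\EE[\tau]+O(w_n)=n\bar A+\kappa\big(qn-\EE[\tilde N_n]\big)+O(w_n).
\end{align*}
With (\ref{eq:lag}), this proves (\ref{eq:schedA}) for the plan.

\emph{Execution.} We execute the plan $t_1$ slots late and drop any update that finds no energy. Let $\Omega_t$ indicate that an update planned at $t$ is dropped. This requires $S_{t+t_1}<\tilde N_t\le t$. By (\ref{eq:safe}),
\begin{align*}
\PP[\Omega_t=1]\le\min\{Ct^{-5},\PP[S_{t_1}<t]\}.
\end{align*}
By dominated convergence, $\sum_tH(\Omega_t)\le\epsilon$ for large $t_1$. Now $X^n$ is a function of $(M,Y^n,\Omega)$, and $M$ is independent of $(E^n,Y^n)$. This proves (\ref{eq:schedL}).

The pair $(X^{n+t_1},\Omega)$ determines the plan up to time $n$, so the rate bound persists. A drop at $t$ raises the age by at most $t+t_1$ during the next planned interval, so drops add $O(1)$ to $\Gamma_n$. Since $\zeta_n$ is nonincreasing, the delay also changes (\ref{eq:schedA}) by only $O(1)$.
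\end{Proof}

Taking $Y=S$ shows what is possible without masking: $\Gamma_n=O(\sqrt n)$ at the corner, and $\Gamma_n=O(w_n)$ elsewhere. Together with Lemma~\ref{lem:age}, this also confirms that the operating points lie on the boundary of the rate-age region.

\section{Large Budget Case: $g_n\gtrsim\sqrt n$}\label{sec:large}

Let $F(a)=ae^{-a^2/2}$. This function is decreasing and convex on $[2,\infty)$.

\subsection{A Hardy Inequality}

The receiver knows that $S_t\ge N_t$, so its posterior for $S_t$ vanishes below $N_t$. The next lemma bounds how smooth such a posterior can be. For a function $\psi$ on $\{0,\ldots,t\}$, define
\begin{align*}
\mathcal E_t(\psi)=\EE\big[(\psi(S_{t-1}+1)-\psi(S_{t-1}))^2\big].
\end{align*}

\begin{Lemma}\label{lem:hardy}
Let $t\ge C$ and $2\le a\le t^{1/6}$. If $\EE[\psi(S_t)^2]=1$ and $\psi(s)=0$ for $s<qt-a\sigma\sqrt t$, then $\mathcal E_t(\psi)\ge cF(a)/t$.
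\end{Lemma}

\begin{Proof}
Let $\Psi(s)=\sum_{r=1}^s|\psi(r)-\psi(r-1)|$. This function is nondecreasing, dominates $|\psi|$, and has $\mathcal E_t(\Psi)=\mathcal E_t(\psi)$. Let $s^*$ be a median of $S_t$, so that $\Psi(s^*)$ is a median of $\Psi(S_t)$. A median lies within one standard deviation of the mean. Hence $s^*\le qt+\sigma\sqrt t$ and
\begin{align}\label{eq:med}
1\le\EE[\Psi(S_t)^2]\le3\Var\Psi(S_t)+2\Psi(s^*)^2 .
\end{align}
The Efron--Stein inequality gives $\Var\Psi(S_t)\le\sigma^2t\,\mathcal E_t(\psi)$.

Write $y_s=(s-qt)/(\sigma\sqrt t)$. By Stirling's formula, $\PP[S_{t-1}=s-1]\ge ct^{-1/2}e^{-y_s^2/2}$ for $|y_s|\le t^{1/6}$. By Cauchy--Schwarz,
\begin{align*}
\Psi(s^*)^2\le\mathcal E_t(\psi)\sum_{s:\,-a\le y_s\le1}C\sqrt t\,e^{y_s^2/2}\le\frac{Ct}{F(a)}\,\mathcal E_t(\psi),
\end{align*}
where we used $\int_0^ae^{y^2/2}dy\le Ce^{a^2/2}/a$. Substituting both bounds in (\ref{eq:med}) proves the claim.
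\end{Proof}

\subsection{The Integral Test}

\begin{Theorem}\label{thm:large}
Fix an operating point. There is a constant $\phi_0\ge2$ with the following property. Let $\phi_t\ge\phi_0$ be nondecreasing, and put
\begin{align}
g_n=\kappa\sigma\sqrt n\,\phi_n,\qquad\Lambda_n=\sum_{t=1}^n\frac{\phi_t}{t}e^{-\phi_t^2/2}.
\end{align}
\begin{enumerate}
\item[(a)] Every policy that meets the budget has $L_n\ge c\Lambda_n-O(1)$.
\item[(b)] For every $\epsilon>0$, some policy meets the budget with $L_n\le C\Lambda_n+\epsilon$ for all $n$. If $\Lambda_\infty<\infty$, some policy meets it with $L_n\le\epsilon$ for all $n$.
\end{enumerate}
In particular, bounded lifetime leakage is possible if and only if $\Lambda_\infty<\infty$.
\end{Theorem}

\begin{Proof}
\emph{Converse.} We bound $d_t$ in (\ref{eq:diss}). Fix a value $x$ of $X^t$, and let $f(s)=\PP[S_t=s|x]/\PP[S_t=s]$. Since $E_{t+1}$ is independent of $(S_t,X^t)$, the corresponding likelihood ratio for $S_{t+1}$ is $\EE[f(S_t)|S_{t+1}]$, computed under the unconditional law. Thus, $d_t$ is the average over $x$ of
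\begin{align*}
\EE\left[f(S_t)\log\frac{f(S_t)}{\EE[f(S_t)|S_{t+1}]}\right]\ge\EE\Var\big(\sqrt{f(S_t)}\,\big|\,S_{t+1}\big)=\frac{\sigma^2t}{t+1}\,\mathcal E_t(\sqrt f).
\end{align*}
The inequality is the conditional form of $\EE[Z\log(Z/\EE Z)]\ge\Var\sqrt Z$, which follows from $\log u\ge2(1-u^{-1/2})$. The equality holds because, given $S_{t+1}=s$, we have $S_t=s-1$ with probability $s/(t+1)$.

Let $\Theta=(qt-N_t)/(\sigma\sqrt t)$ and $\bar\Theta=\max(\Theta,2)$. Since $f$ vanishes below $N_t$, Lemma~\ref{lem:hardy} gives, for large $t$,
\begin{align}\label{eq:dt}
d_t\ge\frac ct\left(\EE[F(\bar\Theta)]-F(t^{1/6})\right).
\end{align}
The times with $\phi_t>\log t$ contribute $O(1)$ to $\Lambda_n$, so suppose that $\phi=\phi_t\le\log t$. By Lemma~\ref{lem:age}, $\EE[\Theta]=\EE[B_t]/(\sigma\sqrt t)\le\phi+1/\phi$ for large $t$.

If $\PP[\Theta<2]\ge\phi^{-2}$, then $\EE[F(\bar\Theta)]\ge F(2)\phi^{-2}\ge cF(\phi)$. Otherwise, note that $\Theta$ is at least $(qt-S_t)/(\sigma\sqrt t)$, which has mean zero and variance one. Cauchy--Schwarz gives $\EE(2-\Theta)_+\le\sqrt5/\phi$, and hence $\EE[\bar\Theta]\le\phi+4/\phi$. By Jensen's inequality,
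\begin{align*}
\EE[F(\bar\Theta)]\ge F(\phi+4/\phi)\ge e^{-6}F(\phi).
\end{align*}
Summing (\ref{eq:dt}) proves (a).

\emph{Construction.} We may assume $\phi_t\le\phi_0+\log t$, since taking the minimum only tightens the budget and adds a summable sequence to the terms of $\Lambda_n$. Put
\begin{align*}
a_i=\phi_{2^i}-C_4/\phi_{2^i},
\end{align*}
where $C_4$ is fixed below. We take $\phi_0$ so large that $a_i\ge\phi_{2^i}/2\ge2$. The sequence $a_i$ is nondecreasing.

Let $t_0=2^{i_0}$ be large. For $i\ge i_0$, split the slots in $[2^i,2^{i+1})$ into equal blocks, whose number is the power of two in $[a_i^2,2a_i^2)$. Consider a block with first slot $s$ and length $T$, and write $a=a_i$. Then $s/(4a^2)<T\le s/a^2$. For $t$ in this block, define
\begin{align*}
b=\sigma a\sqrt s,\qquad h=\sigma\sqrt s/a,\qquad U_t=(qt-S_t-b)/h .
\end{align*}
Thus $b$ is the planned reserve, and $U_t$ measures the shortage beyond it in units of $h$.

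The slot $s$ has depth $0$. Any other slot $t$ of the block has depth $\ell\ge1$, where $T2^{-\ell}$ is the largest power of two that divides $t-s$. Its parent is $t'=t-T2^{-\ell}$, which has smaller depth. At most $2^\ell$ slots have depth $\ell$. For a slot of depth $\ell$, define a level $\lambda_t$ and an \emph{alarm} $K_t$ by
\begin{align*}
\lambda_t=\max\{0,\lceil U_t+2^{-\ell/4}\rceil\},\qquad
K_t=\begin{cases}\lambda_t,&\ell=0\text{ or }\lambda_t>\lambda_{t'},\\0,&\text{otherwise.}\end{cases}
\end{align*}
Note that $K_t\le(U_t+2)_+$. We also draw independent \emph{decoys} $K'_t$, with $\PP[K'_t=j]=4^{-\ell}2^{-j-1}$ for $j\ge1$ and the remaining mass at zero. Let $Q_t=\max(K_t,K'_t)$, and define the deficit by
\begin{align*}
D_t=qt\quad(t<t_0),\qquad D_t=\max\{D_{t-1},\,b+hQ_t\}\quad(t\ge t_0).
\end{align*}
By induction on the depth, some alarm in the block at or before $t$ is at least $\lambda_t\ge U_t$. Hence $D_t\ge qt-S_t$, and $Y_t=qt-D_t$ is a credit process.

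\emph{Leakage.} The variables $Q_t$ are independent given the arrivals. If $K_t=0$, then $Q_t$ has the law of $K'_t$. If $K_t=j\ge1$, its divergence from that law is at most $-\log\PP[K'_t=j]\le2(\ell+1)j$. Using the law of the decoys as the reference distribution, we obtain
\begin{align}\label{eq:decoy}
I(E^n;Y^n)\le2\sum_{t_0\le t\le n}(\ell(t)+1)\EE[K_t],
\end{align}
where $\ell(t)$ is the depth of $t$.

Let $\nu=a^{-1}e^{-a^2/2}+h^{-1}$. We claim that, for every slot $r$ of the block,
\begin{align}\label{eq:tail}
\EE(U_r+x)_+\le C\nu e^x,\qquad x\ge0 .
\end{align}
The mean central limit theorem \cite{goldstein} states that replacing $qr-S_r$ by a centered Gaussian variable of the same variance changes the expectation of any $1$-Lipschitz function by at most $\EE|E_1-q|^3/\sigma^2\le1$. The replacement therefore changes the left side of (\ref{eq:tail}) by at most $1/h$. Afterwards, $U_r$ has mean $-a^2$ and variance $a^2v$, where $v=r/s\in[1,1+a^{-2}]$. Its density at $u$ is at most $Ca^{-1}e^{-a^2/2}e^{-u/v}$. Integration proves (\ref{eq:tail}).

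In particular, $\EE[K_s]\le C\nu$. At depth $\ell\ge1$, an alarm requires
\begin{align*}
\delta_t:=U_t-U_{t'}>2^{-(\ell-1)/4}-2^{-\ell/4}\ge c2^{-\ell/4}.
\end{align*}
The increment $\delta_t$ is independent of $U_{t'}$. Since $\sigma^2T\le h^2$, Hoeffding's inequality gives $\PP[\delta_t>x]\le\exp(-2\sigma^22^\ell x^2)$ for $x\ge0$. Applying (\ref{eq:tail}) at $t'$, conditionally on $\delta_t$, yields
\begin{align*}
\EE[K_t]\le C\nu\,\EE\big[e^{\delta_t}\mathbf 1\{\delta_t>c2^{-\ell/4}\}\big]\le C\nu\exp(-c2^{\ell/2}).
\end{align*}
So one block contributes at most $C\nu$ to (\ref{eq:decoy}), and the range $[2^i,2^{i+1})$ contributes at most $C(F(a_i)+a_i^32^{-i/2})$. Moreover,
\begin{align*}
F(a_i)\le e^{C_4}F(\phi_{2^i})\le2e^{C_4}\sum_{2^{i-1}<t\le2^i}F(\phi_t)/t .
\end{align*}
Consequently,
\begin{align}\label{eq:creditleak}
I(E^n;Y^n)\le C\sum_{t_0/2<t\le n}\frac{F(\phi_t)}t+C\sum_{i\ge i_0}(\phi_0+i)^32^{-i/2}.
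\end{align}

\emph{Age.} Let $Q^{\max}$ be the largest $Q_t$ in a block. By Hoeffding's maximal inequality and $bh=\sigma^2s$,
\begin{align*}
\PP\big[\max_tU_t>x\big]\le e^{-(b+xh)^2/s}\le e^{-2\sigma^2x},\qquad x\ge0 .
\end{align*}
With a union bound for the decoys, this gives $\PP[Q^{\max}>x]\le Ce^{-cx}$.

Let $n\ge t_0$, and mark the parameters of its block with a star. Summing over all blocks up to this one,
\begin{align}\label{eq:blocks}
\EE[D_n]\le qt_0+b^*+\sum\EE\big(hQ^{\max}-(b^*-b)\big)_+\le qt_0+b^*+C\sum he^{-c(b^*-b)/h}.
\end{align}
We have $h\le(1+a^*-a)h^*$ and
\begin{align*}
(b^*-b)/h\ge(a^*-a)+a^2\big(\sqrt{s^*/s}-1\big).
\end{align*}
So each term of the last sum in (\ref{eq:blocks}) is at most $Ch^*\exp\{-ca^2(\sqrt{s^*/s}-1)\}$.

Suppose that the block lies in range $i$, and that $j$ later blocks of this range start by time $s^*$. Then $j\le2a^2$, $s^*/s\ge1+j/(4a^2)$ and $s^*/s\ge2^{i^*-i-1}$. It follows that
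\begin{align*}
a^2\big(\sqrt{s^*/s}-1\big)\ge\max\{j/10,\ i^*-i-1\}.
\end{align*}
The sum is therefore at most $Ch^*$, and
\begin{align*}
\EE[D_n]\le qt_0+\sigma\sqrt n\,(a^*+C_3/a^*),
\end{align*}
where $C_3$ depends only on $q$. Choose $C_4=2C_3+1$. Then $\EE[D_n]\le qt_0+\sigma\sqrt n\,(\phi_n-1/\phi_n)$.

Since $D$ is nondecreasing, the maximum in (\ref{eq:schedA}) equals $D_n$. Since $w_n=o(\sqrt n/\phi_n)$, the policy of Lemma~\ref{lem:sched} meets the budget. Taking $t_0$ large in (\ref{eq:creditleak}) proves both claims in (b).
\end{Proof}

The condition $\Lambda_\infty<\infty$ is the Kolmogorov--Erd\H{o}s test \cite{erdos,feller}, which decides whether the shortfall $qt-S_t$ exceeds $\sigma\sqrt t\,\phi_t$ only finitely often. That test concerns a deterministic boundary. Part (a) shows that a transmitter does no better by watching its battery and randomizing, although only its mean reserve is constrained. Part (b) shows that it need not do worse. Here the decoys matter: they bound the information per shortage by a constant on average, whereas naming the slot of a shortage near time $t$ takes about $\log t$ nats.

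\section{Small Budget Case: $g_n\lesssim\sqrt n$}\label{sec:small}

Let $z_1=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and let
\begin{align}
\chi=\tfrac{8}{27}|z_1|^3=3.787\ldots
\end{align}

\subsection{The Best Battery Distribution}

Put $r=2|z_1|/3$. On $[0,\infty)$, with a Dirichlet condition at zero, the operator $-d^2/dx^2+r^3x$ has lowest eigenvalue $r^2|z_1|$. Its normalized eigenfunction $\psi_*$ is proportional to $\mathrm{Ai}(rx+z_1)$. By scaling (the virial identity), $\int x\psi_*^2=1$ and $\int\psi_*'^2=\chi/2$. The Rayleigh principle gives
\begin{align}\label{eq:airy}
\int\psi'^2\ge r^2|z_1|-r^3=\chi/2\quad\text{whenever}\quad\psi(0)=0,\ \int\psi^2=1,\ \int x\psi^2\le1 .
\end{align}
Let $\xi$ be a random variable with density $\psi_*^2$.

\begin{Lemma}\label{lem:airy}
Let $E$ be Bernoulli with mean $q$. As $m\to\infty$, the infimum of $I(E;Z+E)$ over nonnegative integer variables $Z$ independent of $E$ with $\EE[Z]\le m$ is $(1+o(1))\chi\sigma^2/m^2$. The choice $Z=\lfloor m\xi\rfloor$ attains this asymptotic value.
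\end{Lemma}

\begin{Proof}
Let $G(x,y)=(1-q)x\log x+qy\log y-u\log u$, where $u=(1-q)x+qy$. The ratio $G(x,y)/(\sqrt x-\sqrt y)^2$ depends only on $y/x$. It lies between two positive constants and tends to $2\sigma^2$ as $y/x\to1$.

Extend $\psi_*$ by zero to the negative axis. By data processing,
\begin{align*}
I(E;\lfloor m\xi\rfloor+E)\le I(E;m\xi+E)=\int G\big(\psi_*^2(x),\psi_*^2(x-1/m)\big)\,dx .
\end{align*}
The difference quotients of $\psi_*$ converge to $\psi_*'$ in $L^2$. Hence $m^2$ times the integral tends to $2\sigma^2\int\psi_*'^2=\chi\sigma^2$.

Conversely, if $Z$ has PMF $\theta$, then $I(E;Z+E)=\sum_{z\ge0}G(\theta(z),\theta(z-1))$, with $\theta(-1)=0$. Take a sequence $m\to\infty$ along which $m^2I(E;Z+E)$ has a finite limit. Let $\psi_m$ interpolate linearly the values $\sqrt{m\theta(z)}$ at the points $(z+1)/m$, $z\ge-1$. Then $\psi_m(0)=0$, and
\begin{align*}
\int\psi_m'^2=m^2\sum_z\big(\sqrt{\theta(z)}-\sqrt{\theta(z-1)}\big)^2
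\end{align*}
is bounded. Along a subsequence, $\psi_m\to\psi$ locally uniformly and $\psi_m'\to\psi'$ weakly in $L^2$. The constraint $\EE[Z]\le m$ gives tightness, so $\int\psi^2=1$ and $\int x\psi^2\le1$.

On compact subsets of $\{\psi>0\}$, the ratios $\theta(z-1)/\theta(z)$ tend to one uniformly. By weak lower semicontinuity, the limit of $m^2I(E;Z+E)$ is at least $2\sigma^2\int_{\{\psi>0\}}\psi'^2=2\sigma^2\int\psi'^2$. Now apply (\ref{eq:airy}).
\end{Proof}

\subsection{The Exact Leakage Constant}

\begin{Theorem}\label{thm:small}
Fix an operating point other than the corner. Let $g_n>0$ be nondecreasing, with $g_n/w_n\to\infty$ and $g_n=O(\sqrt n)$. Put
\begin{align}
\Sigma_n=\chi\kappa^2\sigma^2\sum_{t=1}^ng_t^{-2}.
\end{align}
For every $\delta>0$, the following hold.
\begin{enumerate}
\item[(a)] Every policy that meets the budget has $L_n\ge(1-\delta)\Sigma_n-\log n-O(1)$.
\item[(b)] Some policy meets the budget with $L_n\le(1+\delta)\Sigma_n+O(\log n)$.
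\end{enumerate}
In particular, if $g_n=o(\sqrt n)$, then $\liminf L_n/\Sigma_n\ge1$ for every such policy, and the infimum of $\limsup L_n/\Sigma_n$ over them equals one.
\end{Theorem}

\begin{Proof}
\emph{Converse.} By Lemma~\ref{lem:age}, $\EE[B_t]\le(1+o(1))g_t/\kappa$. Part (a) follows from (\ref{eq:lkm}) and Lemma~\ref{lem:airy}. This argument uses only $g_t\to\infty$.

\emph{Construction.} Let $\delta<\frac12$. After changing finitely many terms, we may assume $g_t\ge2\kappa$. Let $m_t$ be the largest integer power of $1+\delta$ not exceeding $(1-\delta)g_t/\kappa$. An \emph{epoch} is a maximal run of slots with the same $m_t$. There are $O(\log n)$ epochs up to time $n$. We construct a virtual battery $Z_t$ whose PMF $\theta_t$ is that of $\lfloor m_t\xi\rfloor$, and set $Y_t=S_t-Z_t$. Write $y_t=Y_t-Y_{t-1}$. We start with $Z_0=0$ and draw $Z_1$ from $\theta_1$.

After the first slot of an epoch, we use the policy of \cite[Theorem~3]{lkm}: choose $y_t=x\in\{0,1\}$ with probability proportional to
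\begin{align*}
\PP[E_1=x]\,\theta_t(Z_{t-1}+E_t-x).
\end{align*}
This resamples the pair $(Z_{t-1},E_t)$ given its sum, so $(Z_t,y_t)$ has the same product law. By induction, these increments are i.i.d.\ Bernoulli with mean $q$ within the epoch, and are independent of the current $Z_t$.

For changes of epoch, partition $[0,\infty)$ into finitely many intervals of equal probability under the law of $\xi$. If $\xi'$ is drawn from this law conditioned on the interval that contains $\xi$, then $\xi'$ has the same law as $\xi$. We take the partition so fine that $\EE|\xi-\xi'|\le\delta^2/4$. In the first slot $t$ of a new epoch, draw $\xi$ conditionally on $\lfloor m_{t-1}\xi\rfloor=Z_{t-1}$, draw $\xi'$ as above, and set $Z_t=\lfloor m_t\xi'\rfloor$. Then $Z_t$ has PMF $\theta_t$, and
\begin{align}\label{eq:jump}
\EE(y_t)_+\le2+\delta^2m_t/4 .
\end{align}

\emph{Leakage.} We have
\begin{align*}
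I(E^n;Y^n)\le\sum_{t\le n}\big[H(y_t)-H(y_t|E^n,Y^{t-1})\big].
\end{align*}
After the first slot of an epoch, the $t$th term equals $I(y_t;Z_t+y_t)$. By Lemma~\ref{lem:airy}, this is $(1+o(1))\chi\sigma^2/m_t^2$. In a first slot, $y_t$ is an integer with $\EE|y_t|\le3m_t$, so $H(y_t)\le\log m_t+O(1)$. Its conditional PMF is $O(1/m_t)$, because $\psi_*$ is bounded and the partition is fixed. Such a term is therefore $O(1)$. Altogether,
\begin{align*}
I(E^n;Y^n)\le(1+o(1))\left(\frac{1+\delta}{1-\delta}\right)^2\Sigma_n+O(\log n).
\end{align*}

\emph{Age.} The maximum in (\ref{eq:schedA}) equals
\begin{align*}
D_n+\max_{0\le s\le n}\sum_{s<t\le n}(y_t-q-\zeta_n),
\end{align*}
and $\EE[D_n]=\EE[Z_n]\le m_n$. We bound the second term epoch by epoch. For a run of i.i.d.\ Bernoulli increments, the largest suffix sum of $y_t-q-\zeta_n$ exceeds $x$ with probability at most $e^{-8\zeta_nx}$, by Hoeffding's lemma and the maximal inequality. Its mean is at most $1/(8\zeta_n)$. The first slots are covered by (\ref{eq:jump}), and their values of $m_t$ sum to at most $m_n(1+\delta)/\delta$. Thus, Lemma~\ref{lem:sched} gives
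\begin{align*}
\Gamma_n\le\kappa(1+\delta/2)m_n+O\big(\zeta_n^{-1}\log n+w_n\big)\le(1-\delta/2)g_n+O(w_n).
\end{align*}
Since $w_n=o(g_n)$, the budget is met. Rescaling $\delta$ proves (b). The last assertion follows because $g_n=o(\sqrt n)$ implies $\log n=o(\Sigma_n)$.
\end{Proof}

Away from the corner, for a budget equal to any positive multiple of $\sqrt n$, Theorems~\ref{thm:large}(a) and \ref{thm:small}(b) together show that the least leakage is $\Theta(\log n)$.

\subsection{Infeasible Budgets}

The restrictions in Theorem~\ref{thm:small} exclude little, since substantially smaller budgets cannot be met at any leakage.

At the corner, $g_n=o(\sqrt n)$ is infeasible. Let $P_n=\sum_{i\le N_n}(k-V_i)_+$. By (\ref{eq:flat}), $\Gamma_n\ge\kappa\EE[B_n]+\EE[P_n]-O(1)$. Since $kN_n\le n+P_n$, we have $B_n+qP_n\ge(S_n-qn)_+$, whose mean is of order $\sqrt n$.

At a flat point, $g_n=o(\log n)$ is infeasible. Otherwise, Lemma~\ref{lem:age} gives positive integers $m=o(\log n)$ with $\EE[B_t]\le m$ for all $t\le n$. Take a window of $l=(k+2)(2m+1)$ slots. With probability at least $\frac12(1-q)^l=n^{-o(1)}$, it starts with at most $2m$ stored units and has no arrivals. It then contains a slot of age at least $k+1$. The last term of (\ref{eq:flat}) is at least the expected number of such slots, so $\Gamma_n\ge n^{1-o(1)}$, a contradiction.

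At a curved point, $g_n=o(n^{1/3})$ is infeasible. Otherwise, the policy meets the budget $\gamma n^{1/3}$ for every $\gamma>0$. The converse argument of Theorem~\ref{thm:small} then gives $L_n/n^{1/3}\to\infty$, whereas Lemma~\ref{lem:age} gives $L_n\le\mu\Gamma_n+O(1)$.

\section{Numerical Results}\label{sec:num}

We now evaluate the constants in the two theorems. The values describe asymptotic laws and are not finite-$n$ guarantees.

The arrival rates $q=0.2$ and $q=0.5$ used in \cite{source} both give corners at minimum age. For $q=0.2$, we have $\bar A=2$, $\kappa=15$ and $\sigma=0.4$. To leading order, bounded lifetime leakage requires and is achieved with excess age $6\sqrt{2n\log\log n}$. For $q=0.5$, the factor $6$ becomes $1.5$. Without masking, the excess age is of order $\sqrt n$ in both cases, so masking costs a factor of order $\sqrt{\log\log n}$.

The cost is much larger away from the corner. For $q=0.4$, we have $\bar A=0.8$ and $\kappa=3$ at every rate below $0.4$ bits per slot. Without masking, excess age $O(\log n)$ suffices. With the budget $n^{1/4}$, the least leakage is about $16.4\sqrt n$ nats, and with the budget $n^{1/3}$ it is about $24.5\,n^{1/3}$ nats. It becomes bounded only near the budget $1.47\sqrt{2n\log\log n}$.

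\section{Conclusion}

We studied the total leakage about i.i.d.\ Bernoulli energy arrivals when a transmitter with an infinite battery must keep up its rate and freshness at all times. At the boundary points considered, masking has a cost that per-slot measures do not show. For large budgets, we found the least leakage up to constants and obtained an exact criterion for it to stay bounded. For small budgets away from the corner, we found its exact leading constant. The leading constant for large budgets remains open, as do the transition rate $R=R_0>0$ and arrivals with memory.

\end{document}
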